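\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\cut}{\mathsf{cap}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}

\title{Warm-Starting Exact Minimum Cuts\\ in Smoothed Time Almost Linear in the Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for warm-started Ford-Fulkerson and push-relabel grow polynomially with the size of the network, however small the change between instances. We show that one random number almost removes this dependence for minimum cuts. Take any directed network with $m$ arcs and polynomially bounded integer capacities, and any sequence of capacity changes fixed in advance. Draw $\zeta$ uniformly from $[0,\sigma]$, once, and add $\zeta$ times the degree of each vertex to its source capacity. After almost-linear preprocessing, we maintain an exact minimum cut of the perturbed network, and hence its maximum flow value, through $N$ changes of total size $\Delta$ in expected time $(N+\Delta/\sigma)m^{o(1)}$. For algorithms that store the cut explicitly, this is optimal up to the factor $m^{o(1)}$. Without any perturbation we obtain deterministic time $\Delta\nu m^{o(1)}$ for a given parameter $\nu$. The answer is then exact whenever some new minimum cut differs from the previous output in connected pieces of volume at most $\nu$.
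\end{abstract}

\section{Introduction}

Minimum cut problems often come in sequences. Segmenting a video, for example, produces one network per frame, and consecutive networks may be nearly the same. A \textbf{warm start} reuses the work done on one network to solve the next.

Davies, Moseley, Vassilvitskii and Wang \cite{DMVW} analyzed warm starts for Ford-Fulkerson. From a predicted flow at $\ell_1$ distance $\eta$ from an optimal one, their algorithm finishes in time $O(m\eta)$. In their image experiments, much of the gain had a cause that this bound does not capture: the excess created by a new frame could be removed along short paths. They proved a version of this for grids with two capacity values, when the optimal cut changes inside a region of diameter $d$. The resulting bound, $O(d^2m+d\eta)$, still pays for the entire network.

Maximum flow can now be computed from scratch in near-linear time \cite{Wice}. A warm start can therefore give a polynomial gain only if it leaves most of the network untouched. This leads to our question: can an exact minimum cut of an arbitrary network be updated in time proportional to the change in the capacities?

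In the worst case it cannot, since one unit of capacity can move every vertex across the cut. We show that such behavior requires fine tuning. For every network and every sequence of changes, the answer is yes, up to a subpolynomial factor and the inverse size of the perturbation, once the terminal capacities are shifted by a common random amount.

\subsection{Our contributions}

A network has a source $s$, a sink $t$, and a set $V$ of $n$ other vertices. Besides the arcs inside $V$, each $v\in V$ has two terminal arcs $(s,v)$ and $(v,t)$, possibly of capacity zero. We fix integers $w(v)$ that bound the number of arcs at $v$ at all times. The \textbf{volume} of $X\subseteq V$ is $w(X)$, and $m=w(V)$. If $w$ is the degree, then $m$ is within a factor two of the number of arcs. A cut is named by its source side $S\subseteq V$ and has capacity $\cut(S)$.

Throughout, input capacities are integers bounded by $m^{O(1)}$, and the parameters $\sigma,\varepsilon>0$ are ratios of such integers. An \textbf{update} raises or lowers one capacity, and its \textbf{size} is the absolute value of the change. This includes inserting and deleting arcs. To \textbf{maintain} a cut is to store it explicitly, together with its capacity. Each algorithm below uses $m^{1+o(1)}$ preprocessing time, which is not included in the stated bounds.

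\head{Warm starts on perturbed networks}
To \emph{add $\xi$ at $v$} means to raise the capacity of $(s,v)$ by $\xi$ if $\xi\ge0$, and that of $(v,t)$ by $-\xi$ otherwise. The noise in the next theorem is drawn once, is rounded to multiples of $\sigma/m^3$, and is shared by all networks in the sequence.

\begin{thm}\label{thm:smooth}
Fix a directed network and a sequence of updates, independently of the noise. Let $\Delta$ be the total size of the first $N$ updates. An exact minimum cut of the perturbed network can be maintained through these updates in expected time
\begin{enumerate}
\item[(a)] $(N+\Delta/\sigma)\,m^{o(1)}$, if we add $\zeta w(v)$ at each $v$, for a single $\zeta$ uniform in $[0,\sigma]$;
\item[(b)] $(N+\Delta\|w\|_2/\sigma)\,m^{o(1)}$, if we add an independent $\mathcal N(0,\sigma^2)$ variable at each $v$.
\end{enumerate}
\end{thm}

The output is always correct, and only the running time depends on the noise. For constant $\sigma$, a unit update costs $m^{o(1)}$ in (a). On bounded-degree networks it costs $n^{1/2+o(1)}$ in (b).

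On a pixel grid of any fixed dimension and neighborhood size, $w$ can be taken constant. When the terminal capacities encode a linear function of intensity, as in \cite{GPS}, the perturbation in (a) is a random shift of the intensity threshold. A video is then segmented in expected time almost linear in the total change between its networks.

\head{A deterministic bound in terms of margins}
Theorem~\ref{thm:smooth} comes from a bound that holds for every sequence. Define the \textbf{threshold} and the \textbf{margin} of a vertex by
\[
\lambda(v)=\inf\{\lambda\in\mathbb R:\ v\text{ lies in a minimizer of }\cut(S)-\lambda w(S)\},
\qquad \mu(v)=|\lambda(v)|.
\]
The margin is the size of the common shift at which $v$ changes sides. For an update to an arc $e$, let $\mu_x(e)$ be the smallest margin of an endpoint of $e$ in $V$ when $e$ has capacity $x$. Given a resolution $\varepsilon$, the \textbf{price} of changing this capacity from $c$ to $c'$ is
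\[
\left|\int_c^{c'}\frac{dx}{\max\{\mu_x(e),\varepsilon\}}\right| .
\]

\begin{thm}\label{thm:margin}
Given $\varepsilon$, a deterministic algorithm maintains an exact minimum cut of any directed network. Suppose that the first $N$ updates have total price $\Pi$, and that $N_0$ of them leave some vertex with margin at most $\varepsilon$. Then these updates take time $(N+\Pi+mN_0)\,m^{o(1)}$. No single update takes more than $m^{1+o(1)}$ time.
\end{thm}

The algorithm is not told the margins, and here the updates may depend on earlier outputs.

\head{Locally-changed networks without noise}
Say that $S$ is \textbf{$\nu$-close} to $S^*$ if every connected component of $S^*\setminus S$ and of $S\setminus S^*$ has volume at most $\nu$. Components are taken in the induced subgraphs, ignoring directions, and there may be any number of them.

\begin{thm}\label{thm:local}
Given an integer $1\le\nu\le m$, a deterministic algorithm maintains a cut $S$ of any directed network under batches of updates. Batches of total size $\Delta$ take time $\Delta\nu\,m^{o(1)}$. The initial cut is minimum. If the cut held before a batch is $\nu$-close to a minimum cut of the new network, then the cut held after the batch is minimum. In all cases, $\cut(S)\le\cut(S')+w(S\triangle S')/\nu$ for every $S'\subseteq V$.
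\end{thm}

The only prediction needed is the number $\nu$. A $d$-local transition in the sense of \cite{DMVW} moves the cut by volume $O(d^2)$. Theorem~\ref{thm:local} drops their grid structure, their restriction on capacity values, and the factor $m$. It does pay for the size of the capacity changes, so their bound can be better when those changes are very large.

Proposition~\ref{prop:lower} shows that Theorems~\ref{thm:smooth} and~\ref{thm:local} are optimal up to $m^{o(1)}$ for algorithms that store the cut. We maintain the cut and the flow value, but no feasible flow. This restriction is necessary: if the network is a long path ending in a large sink arc, one unit update can change the maximum flow on every arc of the path, even after the perturbation in (a).

\subsection{Related work}

Polak and Zub \cite{PZ} also obtained an $O(m\eta)$ warm start, and Davies, Vassilvitskii and Wang \cite{DVW} obtained $O(n^2\eta)$ for push-relabel. In computer vision, Kohli and Torr \cite{KT} reuse flows from frame to frame, with large empirical gains. From scratch, maximum flow takes almost-linear time \cite{CKLPPS}, also deterministically \cite{BCK23}, and near-linear expected time \cite{Wice}.

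For worst-case updates, there are conditional polynomial lower bounds even for maintaining the flow value \cite{AW,Dahlgaard}. Subpolynomial update time is known for thresholded or approximate flow when arcs are only inserted or only deleted \cite{CKLMP,BCK24}. Undirected planar graphs admit exact updates in time $\widetilde O(n^{2/3})$ \cite{INSW}. For unit capacities, Choudhary, Kumar and Saggi \cite{CKS} report the flow value after $k$ changes to a fixed network in time $\widetilde O(k^{3\omega})$, following $O((kn)^\omega)$ preprocessing. Theorem~\ref{thm:smooth} is a smoothed analysis in the sense of Spielman and Teng \cite{ST}. Meir and Paz \cite{MP} study smoothed dynamic algorithms in a different model, where the updates themselves are randomized. We know of no earlier subpolynomial smoothed update bound for exact minimum $s$--$t$ cut in general directed networks.

Several ingredients of the proof are known. Thresholds come from parametric flow and the lexicographically optimal base \cite{Fujishige,GGT}, and certifying a cut by a pseudoflow is due to Hochbaum \cite{Hochbaum}. Sawlani and Wang \cite{SaWa} maintain approximately balanced loads for densest subgraph. Bernstein, Holm and Rotenberg \cite{BHR} bound augmenting path lengths through the reciprocal of the slack in a balanced load, which resembles our price. Random thresholds are used to stabilize approximate cuts in \cite{VY}. Letting each vertex absorb flow in proportion to its degree is the basis of local flow algorithms and expander pruning \cite{OZ,SW}, and our repair schedule is the binary counter of \cite{BS}. Our contribution is to let the precision at a vertex follow its margin while keeping one pseudoflow for all precisions. Approximate load balancing then yields exact cuts.

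\subsection{Organization and preliminaries}

Section~\ref{sec:alg} gives the algorithm and proves Theorems~\ref{thm:margin} and~\ref{thm:smooth}. Section~\ref{sec:local} proves Theorem~\ref{thm:local}, and Section~\ref{sec:lower} gives the lower bounds. The appendix derives a local flow subroutine from the data structure of \cite{CKLMP}. The only other result we use is that an integral maximum flow on $k\le m^{O(1)}$ arcs, with integer capacities $m^{O(1)}$, can be found deterministically in time $k\,m^{o(1)}$ \cite{BCK23}. We call this a \emph{static} computation.

\head{Pseudoflows}
A \textbf{pseudoflow} assigns a value $0\le f_e\le c_e$ to each arc inside $V$. We regard all terminal arcs as saturated and define the signed \textbf{excess}
\[
\ex(v)=c_{sv}-c_{vt}+\sum_{e=(u,v)}f_e-\sum_{e=(v,u)}f_e .
\]
The \textbf{load} of $v$ is $\ex(v)/w(v)$. An arc $e=(u,v)$ gives residual capacity $c_e-f_e$ from $u$ to $v$, and $f_e$ from $v$ to $u$. A \emph{residual arc} is one with positive residual capacity. Let $\res(S)$ be the residual capacity from $S$ to $V\setminus S$. Summing the excesses over $S$ gives
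\begin{equation}\label{eq:cut}
\cut(S)=\sum_{v\in V}c_{sv}-\ex(S)+\res(S).
\end{equation}
In particular, $S$ is a minimum cut if $\res(S)=0$, the excess is nonnegative on $S$, and it is nonpositive elsewhere. We write $x^\pm=\max\{\pm x,0\}$ and $\ex^\pm(X)=\sum_{v\in X}\ex(v)^\pm$.

\section{Warm-start by Load Balancing}\label{sec:alg}

If the excess is spread evenly, a vertex of margin $\mu$ has load about $\pm\mu$. Its load can then be off by a constant fraction of $\mu$ without changing sign. A new unit of excess at such a vertex therefore only has to be spread over volume about $1/\mu$. To use this, we group the vertices into classes by load, and balance each class to a precision proportional to its distance from zero.

\head{Classes}
Let $L=\lceil\log_2(m+1)\rceil$. Class $k\in\mathbb Z$ has a \textbf{step size} $\gamma_k$ and a \textbf{tolerance} $\tau_k$, given by
\[
\tau_k=2^{|k|}\varepsilon/5,\qquad \gamma_k=\tau_k/(2L+1).
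\]
Put $b_k=4\tau_k$ and $b_{-k-1}=-b_k$ for $k\ge0$. The \textbf{core} and the \textbf{range} of class $k$ are
\[
C_k=[b_{k-1},b_k],\qquad A_k=[b_{k-1}-\tau_k,\ b_k+\tau_k].
\]
Thus $A_0=[-\varepsilon,\varepsilon]$, and $A_k=-A_{-k}=[\tau_k,5\tau_k]$ for $k\ge1$. Both endpoints of $A_k$ increase with $k$, and
\begin{equation}\label{eq:nest}
A_k\subseteq C_{k-1}\cup C_k\cup C_{k+1}.
\end{equation}
We multiply the capacities and $\varepsilon$ by a polynomially bounded integer so that $\gamma_0$ is an integer. This leaves prices unchanged and makes all stored flows integral.

\head{Invariants}
The algorithm stores a pseudoflow $f$ and a class $k(v)$ for each vertex. Each class is kept in a search tree ordered by load. It has an upper counter and a lower counter, both initially zero. For $0\le i\le L$, define the heights and \textbf{upper overflows} of class $k$ by
\[
h_{k,i}=b_k+2(L-i)\gamma_k,\qquad
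O_{k,i}=\sum_{v:\,k(v)=k}\bigl(\ex(v)-h_{k,i}w(v)\bigr)^+ .
\]
The \textbf{lower overflows} are their mirror images. They measure the total shortfall below the heights $b_{k-1}-2(L-i)\gamma_k$. The state is \textbf{valid} if the following hold.
\begin{enumerate}
\item[(I1)] Every residual arc $(u,v)$ has $k(u)\le k(v)$.
\item[(I2)] If the upper counter of class $k$ is $q$, then $O_{k,i}\le\gamma_k\,(q\bmod 2^i)$ for all $i$. The lower overflows satisfy the same bound with the lower counter.
\end{enumerate}
Taking $i=0$ shows that each load in class $k$ is within $2L\gamma_k$ of $C_k$. It therefore lies in $A_k$, and it still does so if the excess changes by at most $\gamma_k$.

\head{Spreading excess}
The procedure $\textsc{Spread}(k,h)$ works in the residual graph induced by class $k$. It treats $\ex(v)-hw(v)$ as the net supply of $v$, sends a maximum flow from supplies to demands, and adds this flow to $f$. It returns the \textbf{stuck set} $X$, consisting of the vertices reachable within the class from a vertex whose load still exceeds $h$. The following properties are immediate.
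\begin{enumerate}
\item[(S1)] Each load moves toward $h$ without crossing it.
\item[(S2)] Afterwards, loads are at least $h$ on $X$ and at most $h$ on the rest of the class.
\item[(S3)] No residual arc leads from $X$ to the rest of the class.
\end{enumerate}
By (S1) and conservation of total excess, the sums of $(\ex(v)-h'w(v))^+$ and of $(\ex(v)-h'w(v))^-$ over the class do not increase, for any $h'$. The mirror version of \textsc{Spread} returns the vertices that can reach a load still below $h$.

\begin{lemma}\label{lem:spread}
Let $h$, $\gamma\ge1$ and $B\ge1$ be polynomially bounded integers with
\[
\sum_{v:\,k(v)=k}\bigl(\ex(v)-(h-2\gamma)w(v)\bigr)^+\le\gamma B .
\]
Then $\textsc{Spread}(k,h)$ can be carried out deterministically in time $B\,m^{o(1)}$, and $w(X)\le B/2$.
\end{lemma}

The volume bound holds because the displayed sum does not increase and $X$ contributes at least $2\gamma w(X)$ to it. The time bound is proved in the appendix.

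\head{Rebuilding}
To \textbf{rebuild}, set $f$ and all counters to zero. Put every vertex in a class $k$ whose core contains the smallest load. Run $\textsc{Spread}(k,b_k)$ statically, move the stuck set to class $k+1$, and repeat there until the stuck set is empty. By (S1)--(S3), this establishes (I1) and leaves every load in the core of its class, so the state is valid. Loads are polynomially bounded, so only $O(\log m)$ classes are ever used. A rebuild thus takes time $m^{1+o(1)}$. Preprocessing consists of one rebuild and one static computation of the initial cut.

\head{Updating}
Algorithm~\ref{alg:update} changes a capacity in small steps. When the capacity of an arc $e=(u,v)$ inside $V$ changes, it sets
\begin{equation}\label{eq:rule}
f_e\leftarrow c_e\ \text{ if }k(u)>k(v),\qquad f_e\leftarrow\min\{f_e,c_e\}\ \text{ otherwise}.
\end{equation}
This preserves (I1), and $f_e$ changes by no more than $c_e$ does. For any arc, terminal or not, a step makes at most one vertex gain excess and at most one lose excess.

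\begin{algorithm}[t]
\caption{Changing the capacity of an arc $e$ to $c'$}\label{alg:update}
\begin{algorithmic}
\While{$c_e\ne c'$} \Comment{one iteration is a \emph{step}}
\State Let $\gamma$ be the smallest $\gamma_{k(v)}$ over the endpoints $v\in V$ of $e$
\State Move $c_e$ toward $c'$ by $\min\{\gamma,|c'-c_e|\}$; if $e$ is inside $V$, apply \eqref{eq:rule}
\State Record the classes $k^+$ and $k^-$ of the vertices that gained and lost excess, if any
\State Run \Call{RepairUp}{$k^+$}, then its mirror image \Call{RepairDown}{$k^-$}
\If{$m$ steps have been made since the last rebuild}
\State Set $c_e\gets c'$ and rebuild
\EndIf
\EndWhile
\State \textbf{Output} $\{v:k(v)>0\}$ if class $0$ is empty, and a statically computed minimum cut otherwise
\Statex
\Procedure{RepairUp}{$k$}
\State Increment the upper counter $q$ of class $k$, and let $2^j$ be the largest power of two dividing $q$
\State Run \Call{Spread}{$k,h_{k,j}$} and move the stuck set to class $k+1$
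\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}

\head{Validity}
The first lemma shows that each step is repaired correctly and cheaply.

\begin{lemma}\label{lem:step}
The state is valid after every step. The first $r$ steps take time $r\,m^{o(1)}$, including rebuilds.
\end{lemma}

\begin{proof}
Before the repairs of a step, (I1) holds and every load lies in the range of its class. The only overflows that may have grown are the upper ones of class $k^+$ and the lower ones of class $k^-$. Each has grown by at most the step size of its class.

Consider $\textsc{RepairUp}(k)$. Since $q\le m<2^L$, we have $j<L$. For $i>j$, incrementing the counter raises $q\bmod 2^i$ by one, so the bound in (I2) holds for these $i$. In particular,
\begin{equation}\label{eq:batch}
O_{k,j+1}\le\gamma_k2^j .
\end{equation}
Spreading increases no overflow, and neither does removing the stuck set $X$ from the class. The loads that remain are at most $h_{k,j}$ by (S2). Hence $O_{k,i}=0$ for $i\le j$, as (I2) requires.

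By (S1) and (S2), the loads on $X$ lie in $[b_k,b_k+\tau_k]$. By \eqref{eq:nest} this interval is contained in $C_{k+1}$. So $X$ contributes nothing to any overflow of its new class, and the move causes no further repair. Spreading creates residual arcs only inside class $k$, and by (S3) the move preserves (I1).

Thus the repair restores the upper bounds of class $k$, increases no other overflow, and keeps all loads in range. The same argument then applies to \textsc{RepairDown}.

Since $h_{k,j+1}=h_{k,j}-2\gamma_k$, inequality \eqref{eq:batch} lets us use Lemma~\ref{lem:spread} with $B=2^j$. A counter that reaches $q$ causes at most $q/2^j$ repairs with a given $j$, so its repairs cost $qL\,m^{o(1)}$ in total. Each rebuild is charged to the preceding $m$ steps.
\end{proof}

The state depends on the whole history of updates. Nevertheless, the class of a vertex locates its threshold, which depends only on the current network.

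\begin{lemma}\label{lem:locate}
Suppose that (I1) holds and every load lies in the range of its class. Capacities and flows may be real. Then $-\lambda(v)\in A_{k(v)}$ for every $v$. In particular, $\mu(v)\le5\tau_{k(v)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:cut}, subtracting $\lambda w(S)$ from $\cut(S)$ has the effect of adding $\lambda$ to every load. Let $k=k(v)$.

Suppose $\lambda<-\max A_k$. Every vertex of $P=\{u:k(u)\le k\}$ then has negative shifted load, and by (I1) no residual arc enters $P$. If $S$ meets $P$, replacing $S$ by $S\setminus P$ strictly increases its shifted excess and does not increase $\res(S)$. So no minimizer contains $v$.

Suppose $\lambda>-\min A_k$. Every vertex of $Q=\{u:k(u)\ge k\}$ then has positive shifted load, and no residual arc leaves $Q$. Comparing $S$ with $S\cup Q$ shows that every minimizer contains $Q$. Hence $-\max A_k\le\lambda(v)\le-\min A_k$.
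\end{proof}

\head{Running time}
It remains to count steps. Steps are short only when an endpoint has a small margin.

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
If class $0$ is empty, then $S=\{v:k(v)>0\}$ has $\res(S)=0$, with positive loads inside and negative loads outside. It is a minimum cut by \eqref{eq:cut}, and we maintain its capacity by maintaining $\ex(S)$. If class $0$ is nonempty, Lemma~\ref{lem:locate} gives a vertex of margin at most $5\tau_0=\varepsilon$. The static computations, and the rewriting of the output that they cause, therefore cost $N_0m^{1+o(1)}$.

Every step of an update except the last moves $c_e$ by exactly $\gamma_k$, where $k$ is the class of an endpoint. Let $x$ be any real capacity passed during this step. Applying the change up to $x$, without repairs, gives a state that satisfies the hypotheses of Lemma~\ref{lem:locate}. Hence
\[
\max\{\mu_x(e),\varepsilon\}\le5\tau_k=5(2L+1)\gamma_k .
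\]
The step thus accounts for at least $1/(5(2L+1))$ of the price. There are at most $N+5(2L+1)\Pi$ steps, and Lemma~\ref{lem:step} gives the total time.

Finally, an update ends as soon as it causes a rebuild. All steps between two rebuilds cost $m^{1+o(1)}$ together, which bounds the time of a single update.
\end{proof}

\subsection{Random perturbations}

A common shift moves all thresholds by the same amount. We need this fact with an allowance for rounding.

\begin{lemma}\label{lem:shift}
Add $\xi(v)$ at each $v$, where $|\xi(v)-\zeta w(v)|\le\rho w(v)$. Then the new threshold of each $v$ is within $\rho$ of $\lambda(v)-\zeta$.
\end{lemma}

\begin{proof}
Let $F$ be submodular, and let $F'(S)=F(S)-p(S)$ with $p\ge0$. If $S$ minimizes $F$ and $S'$ minimizes $F'$, then
\[
F'(S\cup S')\le F(S)+F(S')-F(S\cap S')-p(S')\le F'(S').
\]
So a vertex that lies in a minimizer of $F$ also lies in a minimizer of $F'$. The cut function is submodular, and adding $\xi$ changes it by $-\xi(S)$ plus a constant. Thresholds are therefore nonincreasing in $\xi$. For $\xi=(\zeta\pm\rho)w$ they equal $\lambda(v)-\zeta\mp\rho$.
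\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
In (a), put $\sigma'=\sigma$. In (b), put $\sigma'=\sigma/\lceil\|w\|_2\rceil\ge\sigma/m$, and write the Gaussian vector as $\zeta w+\xi^\perp$ with $\xi^\perp$ orthogonal to $w$. Then $\zeta$ is independent of $\xi^\perp$ and has standard deviation $\sigma/\|w\|_2$. Condition on $\xi^\perp$ and regard it as part of the given sequence. In both cases we now have a fixed sequence of networks, shifted by $\zeta w$ and rounded, where $\zeta$ has density at most $1/\sigma'$.

Apply Theorem~\ref{thm:margin}, after clearing denominators, with $\varepsilon=\sigma'/m^2$. The rounding error is at most $\varepsilon$. Fix any network of the sequence, or any intermediate network of an update. Its thresholds before the shift do not depend on $\zeta$. By Lemma~\ref{lem:shift}, each vertex of the perturbed network satisfies
\[
\Pr[\mu(v)\le r]\le\frac{2(r+\varepsilon)}{\sigma'}\le\frac{4r}{\sigma'}\qquad\text{for }r\ge\varepsilon .
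\]
An arc has at most two endpoints in $V$, so
\[
\mathbb E\,\frac1{\max\{\mu_x(e),\varepsilon\}}
=\int_\varepsilon^\infty\frac{\Pr[\mu_x(e)\le r]}{r^2}\,dr
\le\int_\varepsilon^{\sigma'}\frac{8\,dr}{\sigma' r}+\frac1{\sigma'}
=\frac{16\ln m+1}{\sigma'} .
\]
Integrating over $x$ gives $\mathbb E\,\Pi=O(\Delta\log m/\sigma')$. A union bound over vertices gives $\mathbb E\,N_0\le4Nn/m^2\le4N/m$. Both claimed bounds follow.

In (b), the noise is polynomially bounded unless some value exceeds $m\sigma$ in absolute value. This has probability $e^{-\Omega(m^2)}$. In that event we solve each network by a polynomial-time algorithm, which adds $O(N)$ to the expected time.
\end{proof}

\section{Faster Cuts on Locally-Changed Networks}\label{sec:local}

For Theorem~\ref{thm:local} we use only two classes. The lower class $T$ has core $(-\infty,0]$, and the upper class $S$, which is the maintained cut, has core $[0,\infty)$. Both have
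\[
\gamma=\frac1{(2L+4)\nu},\qquad\tau=(2L+1)\gamma .
\]
Flows are integer multiples of $\gamma$. There are no overflows or repairs on the infinite side of a class. Rebuilding and Lemma~\ref{lem:step} apply as before, and a rebuild produces a minimum cut. In a valid state, \eqref{eq:cut} gives
\[
\cut(S')-\cut(S)\ge\ex(S\setminus S')-\ex(S'\setminus S)\ge-\tau\,w(S\triangle S').
\]
Since $\tau<1/\nu$, this is the last claim of the theorem.

The hypothesis says nothing about the networks in the middle of a batch. We therefore find the new cut first and restore the invariants afterwards. A batch of size $\Delta$ is handled in three stages.

\head{Finding the affected region}
Apply all its updates using \eqref{eq:rule}, without repairs, and call the resulting pseudoflow $f$. The excess vector has changed by at most $2\Delta$ in $\ell_1$. Put $h=\tau+2\gamma<1/\nu$. Run \textsc{Spread} on $T$ at height $h$, and its mirror version on $S$ at height $-h$. Let $X^+\subseteq T$ and $X^-\subseteq S$ be the stuck sets, and let $K=X^+\cup X^-$. Lemma~\ref{lem:spread} applies with $B=2\Delta/\gamma$. So this takes time $\Delta\nu m^{o(1)}$, and $w(K)\le2\Delta/\gamma$.

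\begin{lemma}\label{lem:kernel}
If $S$ is $\nu$-close to a minimum cut of the new network, then some minimum cut agrees with $S$ outside $K$.
\end{lemma}

\begin{proof}
Let $S^*$ be the close minimum cut, and use the pseudoflow after both spreads. Let $Y$ be a component of $S^*\setminus S$, and put $Y'=Y\setminus X^+$. A neighbor of $Y'$ in $S^*\setminus Y'$ lies in $S$ or in $X^+$. By (I1) and (S3), it has no residual arc into $Y'$. Thus \eqref{eq:cut} and (S2) give
\[
\cut(S^*\setminus Y')-\cut(S^*)\le\ex(Y')\le h\nu<1 .
\]
Cut capacities are integers, so $S^*\setminus Y'$ is also a minimum cut. Repeat this for each component of $S^*\setminus S$. By the mirror argument, for each component $Y$ of $S\setminus S^*$ we may add $Y\setminus X^-$ to the cut. The resulting minimum cut agrees with $S$ outside $K$.
\end{proof}

\head{Solving the region}
Contract $S\setminus K$ into $s$ and $T\setminus K$ into $t$. A static computation on the at most $w(K)$ arcs at $K$ finds the best cut $S'$ that agrees with $S$ outside $K$. It satisfies $\cut(S')\le\cut(S)$. Under the closeness hypothesis it is a minimum cut, by Lemma~\ref{lem:kernel}.

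\head{Restoring the invariants}
Undo the two spreads, returning to $f$. Since $\res(S)=0$ and $\cut(S')\le\cut(S)$, identity \eqref{eq:cut} gives
\begin{equation}\label{eq:gap}
\begin{aligned}
\res(S')+\ex^-(S'\setminus S)+\ex^+(S\setminus S')
&\le\ex^+(S'\setminus S)+\ex^-(S\setminus S')\\
&\le\tau w(K)+2\Delta=O(L\Delta).
\end{aligned}
\end{equation}
Make $S'$ the upper class and saturate the residual arcs leaving it. All of them touch $K$. This restores (I1) and changes the excess vector by $O(L\Delta)$ in $\ell_1$.

Let $x(v)$ be the excess of $v$ before the batch if $v$ kept its side, and let $x(v)=0$ otherwise. Temporarily shift the terminal capacities so that the excess becomes $\max\{\ex(v),x(v)\}$ on $S'$ and $\min\{\ex(v),x(v)\}$ elsewhere. No overflow is now larger than it was before the batch, so the state is valid. By \eqref{eq:gap}, the shifts have total size $O(L\Delta)$. They occur only at $K$, at its neighbors, and at endpoints of updated arcs. Undo them by steps as in Algorithm~\ref{alg:update}. If a rebuild becomes due, undo all remaining shifts at once before rebuilding.

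\begin{proof}[Proof of Theorem~\ref{thm:local}]
The last stage makes $O(L\Delta/\gamma+w(K)+\Delta)=O(L^2\Delta\nu)$ steps. Lemma~\ref{lem:step} gives the running time and the validity of the final state.

Suppose that $S'$ is a minimum cut. The temporary shifts favor $S'$ at every vertex, so $S'$ is also a minimum cut of every intermediate network. A nonempty stuck set $X$ in the lower class would have $\ex(X)>0$ and $\res(S'\cup X)=0$. Then $S'\cup X$ would be a better cut, which is impossible. The same holds for the upper class. So the algorithm ends with $S'$, or with the minimum cut produced by a rebuild.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{proposition}\label{prop:lower}
For every algorithm that stores a minimum cut explicitly, there are bounded-degree networks and arbitrarily long update sequences that require
\begin{enumerate}
\item time $\Omega(\Delta/\sigma)$ in the setting of Theorem~\ref{thm:smooth}(a), if $\sigma\ge1/n$;
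\item expected time $\Omega(\Delta\|w\|_2/\sigma)$ in the setting of Theorem~\ref{thm:smooth}(b), if $\sigma\ge1/\sqrt n$;
\item time $\Omega(\Delta\nu)$ when consecutive minimum cuts are unique and $\nu$-close, if $\nu\ge6$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a path on $n$ vertices, with arcs of large polynomial capacity in both directions, and let $w\equiv6$. The minimum cut is $V$ or $\emptyset$ according to the sign of $\sum_v(c_{sv}-c_{vt})$. At one vertex, alternate the net terminal capacity between $y$ and $-y$. All other terminal capacities are zero before the noise. Each switch has size $2y$, and it moves all $n$ vertices if the total noise is less than $y$ in absolute value.

For the first claim take $y=\lceil8n\sigma\rceil$. For the second take $y=\lceil2\sigma\sqrt n\rceil$, which works with probability at least $1/2$, and note that $\|w\|_2=6\sqrt n$. For the third take $y=1$ and $n=\lfloor\nu/6\rfloor$, with one batch per switch.
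\end{proof}

\section{Conclusion}

Under one random shift of the terminal capacities, exact minimum cuts can be warm-started in expected time almost linear in the change, on every directed network. Without noise, a bound on how far the cut moves plays the same role. In both cases, excess only needs to travel until it is too dilute to affect the cut.

The factor $m^{o(1)}$ comes from the flow subroutines, and we make no claim of practical speed. A local flow routine with polylogarithmic overhead would make all our overheads polylogarithmic. Theorem~\ref{thm:smooth} also needs the updates to be independent of the noise, because the outputs reveal information about it. It would be useful to find a perturbation model that permits adaptive updates, as in interactive segmentation.

\appendix
\section{Appendix: The Time Bound in Lemma~\ref{lem:spread}}

We find a small subnetwork that carries a maximum flow, and then solve it statically. To find it, we run the $\ell_1$ interior point method of \cite{CKLPPS}, in the incremental form of \cite{BLS,CKLMP}, on the part of the graph explored so far. An extra length on the demand arcs limits the exploration.

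\begin{thm}[Min-ratio cycle solver, {\cite[Section~3]{CKLMP}}]\label{thm:solver}
Consider a graph with at most $M$ vertices and arcs, with lengths $\ell_e>0$, gradients $g_e$, and parameters $a,\Gamma,\beta>0$. Assume that these numbers, and the reciprocals of the lengths and parameters, are at most $\exp(\log^{O(1)}M)$ in absolute value. There are $\kappa=M^{-o(1)}\le1$ and a deterministic data structure that implicitly holds a circulation $f$ and supports the following operations.
\begin{itemize}
\item Insert an arc with zero flow, or reset the length and gradient of an arc that was just reported.
\item Either certify that $g^\top\chi\ge-a\|\ell\chi\|_1$ for all circulations $\chi$, or add to $f$ a circulation $\chi$ with $g^\top\chi=-\Gamma$ and $\|\ell\chi\|_1\le\Gamma/(\kappa a)$. In the second case, report some arcs with their flows, so that every arc has $\ell_e|f_e-\bar f_e|\le\beta$, where $\bar f_e$ is its initial or last reported flow.
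\end{itemize}
Here $\|\ell\chi\|_1=\sum_e\ell_e|\chi_e|$. Initialization, $r$ operations with their reports, and reading off $f$ take total time $(M+r+r\Gamma/(\kappa a\beta))M^{o(1)}$.
\end{thm}

As in \cite{CKLMP}, we describe the method in exact arithmetic; see Remark~1.5 there on precision.

\head{Setup}
Let $H$ be the residual graph of the class, and let $y(v)=\ex(v)-hw(v)$. From the search tree, read off the set $Z$ of vertices with load above $h-\gamma$. The hypothesis of the lemma gives
\[
w(Z)\le B,\qquad\sum_vy(v)^+\le\gamma B,\qquad y(v)\le-\gamma w(v)\ \text{ for }v\notin Z .
\]
Let $F\le\gamma B$ be the maximum flow value from supplies to demands. It is used only in the analysis.

We grow a set $P$ of \emph{open} vertices, starting with $P=Z$. The network $H_P$ contains the open vertices, the arcs of $H$ with an open tail, their heads, and a root. Each of its vertices with $y(v)>0$ has a \emph{supply arc} from the root, and each with $y(v)<0$ has a \emph{demand arc} to the root. These arcs have capacity $|y(v)|$. If $Z$ is empty there is nothing to do. Otherwise $H_P$ has at most $3w(P)$ vertices and arcs.

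In this appendix, $c$ denotes capacities in $H_P$, $f$ is a circulation in $H_P$, and $\mathrm{val}(f)$ is its total flow on supply arcs. The method runs in phases $R=R_0,R_0/2,\dots,1/2$, where $R_0\in[\gamma B,2\gamma B)$ is a power of two. Let $p=O(\log m)$ be the number of phases.

Put $\delta=1/(4m)$. Choose $\alpha=\Theta(1/\log m)$ so that $\alpha\le1/(2p+29)$ and $z^\alpha\le2$ whenever $z$ is at most $4m$ plus the largest capacity or demand. Let $\kappa=m^{-o(1)}$ be valid in Theorem~\ref{thm:solver} for all sizes up to $m$. Set
\[
B'=B+\frac{8(p+5)B}{\kappa\alpha},\qquad
M=\Bigl\lceil\max\{3B',e^{\sqrt{\log m}}\}\Bigr\rceil=B\,m^{o(1)},\qquad
\Lambda=\frac M{\gamma B}.
\]
If $M>m$, solve the whole problem statically. Assume from now on that $M\le m$.

An arc has two \emph{slacks}, $f_e+\delta$ and $c_e-f_e$. Define
\[
\Psi(f)=\sum_e\bigl[(f_e+\delta)^{-\alpha}+(c_e-f_e)^{-\alpha}\bigr],\qquad
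\Phi(f)=\frac MR\bigl(F-\mathrm{val}(f)\bigr)+\Psi(f),
\]
\[
\ell_e(f)=(f_e+\delta)^{-1-\alpha}+(c_e-f_e)^{-1-\alpha}+\Lambda\cdot\mathbf 1[e\text{ is a demand arc}].
\]

\head{The procedure}
Start with $f=0$. In each phase, initialize the solver with the current $f$, with spare isolated vertices up to a total of $M$, and with
\[
a=\alpha/2,\qquad\beta=\kappa/100,\qquad\Gamma=\kappa a\beta .
\]
All arcs count as reported at initialization. Give the solver the lengths $\bar\ell=\ell(\bar f)$ and gradients $\bar g=\nabla\Phi(\bar f)$, and refresh them after each report. When the demand arc of an unopened vertex is reported at least half full, open that vertex and insert the new arcs. Ask for circulations until the solver gives its certificate, and then begin the next phase.

We analyze the procedure while $H_P$ has at most $M$ arcs, and show at the end that this is always so.

\head{Each circulation lowers $\Phi$}
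Each slack $\bar z$ of an arc $e$ at $\bar f$ satisfies $\bar\ell_e\ge1/(2\bar z)$. If $\bar\ell_e|f'_e-\bar f_e|\le2\beta$, the slacks at $f'$ are therefore within a factor $1\pm4\beta$ of those at $\bar f$. It follows that
\begin{equation}\label{eq:stable}
|\ell_e(f')-\bar\ell_e|\le10\beta\bar\ell_e,\qquad
|\partial_e\Phi(f')-\bar g_e|\le10\alpha\beta\bar\ell_e .
\end{equation}
An added circulation has $\|\bar\ell\chi\|_1\le\beta$, so \eqref{eq:stable} holds on the whole segment from $f$ to $f+\chi$. The slacks stay positive, and $\Phi$ changes by at most $-\Gamma+10\alpha\beta^2\le-\Gamma/2$.

Let $F_P\le F$ be the maximum flow value in $H_P$. Since $-\delta<f_e<c_e$, summing across a minimum cut of $H_P$ gives
\begin{equation}\label{eq:val}
\mathrm{val}(f)\le F_P+M\delta\le F_P+\tfrac14 .
\end{equation}
In particular, $\Phi\ge\Psi-M/2$.

\head{Each phase ends with $F-\mathrm{val}(f)\le R$}
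We use induction on the phases. The linear term of $\Phi$ starts at most at $M$. Each arc adds at most $3$ when it is inserted. By the inductive hypothesis, each earlier halving of $R$ added at most $M$. So, through the current phase,
\begin{equation}\label{eq:budget}
\Psi\le(p+5)M,\quad\text{and at most }2(p+5)M/\Gamma\text{ circulations have been added.}
\end{equation}
The first bound keeps all slacks above $((p+5)M)^{-1/\alpha}$. Since $\log m\le\log^2M$, the numerical hypothesis of Theorem~\ref{thm:solver} holds.

At the end of the phase, the certificate and \eqref{eq:stable} imply
\begin{equation}\label{eq:cert}
\nabla\Phi(f)^\top\chi+\alpha\|\ell(f)\chi\|_1\ge0\quad\text{for every circulation }\chi .
\end{equation}
Decompose a maximum flow of $H$ into paths. Each starts in $Z\subseteq P$. Stop each path at its first unopened vertex, if it has one, and send it to the root along the demand arc of its last vertex. This gives a circulation $f^*\ge0$ in $H_P$ of value $F$. It respects all capacities, except possibly on demand arcs of unopened vertices.

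Take $\chi=f^*-f$ in \eqref{eq:cert}. A slack with value $z$ at $f$ and $z^*$ at $f^*$ contributes
\[
2\alpha z^{-1-\alpha}(z-z^*)^+\le2\alpha z^{-\alpha}+2\alpha z^{-1-\alpha}(z^*)^- .
\]
The last term is nonzero only for the upper slack of the demand arc $e$ of an unopened vertex. There $(z^*)^-\le f^*_e$, and the opening rule gives $z\ge c_e/4\ge\gamma/4$. These terms sum to at most $16\alpha F/\gamma\le16\alpha M$.

Over the demand arcs, $\sum f^*_e\le\gamma B$ and $\sum|f_e|\le\mathrm{val}(f)+2M\delta\le2\gamma B$. So the extra length $\Lambda$ contributes at most $3\alpha M$. Altogether,
\[
\frac MR\bigl(F-\mathrm{val}(f)\bigr)\le2\alpha\Psi+19\alpha M\le\alpha(2p+29)M\le M .
\]
This completes the induction. After the last phase, \eqref{eq:val} gives $F_P\ge F-3/4$. Both values are integers, so $F_P=F$.

\head{Few vertices are opened}
Each added circulation changes the flows on demand arcs by at most $\beta/\Lambda$ in total. By \eqref{eq:budget}, their total change over the whole run is at most
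\[
\frac{2(p+5)M}{\Gamma}\cdot\frac\beta\Lambda=\frac{4(p+5)\gamma B}{\kappa\alpha}.
\]
Opening a vertex $v\notin Z$ requires the flow on its demand arc to rise from $0$ to at least $\gamma w(v)/2$. Hence $w(P)\le B'$. At each opening, this estimate uses only earlier circulations. By induction on the openings, $H_P$ never has more than $3B'\le M$ vertices or arcs.

The solver is initialized $p$ times and performs $M\,m^{o(1)}$ operations, with $\Gamma/(\kappa a\beta)=1$. A final static computation on $H_P$ gives an integral flow of value $F$. A search from the remaining supplies finds the stuck set $X$ in time $O(w(Z)+w(X))$. The total time is $B\,m^{o(1)}$. \qed

\end{document}
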